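\documentclass[12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{{\bf w}}
\newcommand{\bg}{{\bf g}}
\newcommand{\be}{{\bf e}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\beps}{{\bm\varepsilon}}
\newcommand{\seeproof}[1]{\emph{Proof:} See Appendix~\ref{#1}.\hfill$\square$\medskip}

\begin{document}
\title{A Short Convergence Proof for Over-the-Air Federated Edge Learning with Error-Feedback One-Bit Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Error-feedback one-bit broadband digital aggregation} (EFOBDA) trains a model from one-bit messages superposed on a fading channel. Liu, Liu, Zhu, Shi and Zhong proposed the scheme and stated a convergence bound containing a free parameter $\rho$. We derive their inequality from a one-line induction and a single expansion of the loss, with no geometric series and no condition on the learning rate. The original statement needs a correction: it is false for arbitrary $\rho>0$, and its proof relies on a parameter condition that is never satisfied. Under the assumptions used in the original argument, we prove the inequality with its original constants for all $\rho$ up to an explicit positive threshold, and with one constant replaced for every $\rho$. Examples show that the replacement is optimal within a factor of five as the learning rate tends to zero. They also show that a hypothesis left implicit in the original argument cannot be omitted.
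\end{abstract}

\begin{IEEEkeywords}
Over-the-air computation, federated learning, error feedback, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

In \emph{federated edge learning} (FEEL), wireless devices train a shared model by repeatedly uploading gradients to a server. The server needs only their sum, so the devices can transmit together and let the channel perform the addition \cite{baa}. The authors in \cite{obda} adapted this approach to digital transmitters by sending one bit per coordinate. The authors in \cite{cao} related learning performance to the bias and mean squared error of the received sum, and designed the transmit powers accordingly.

Quantization loss can be compensated by \emph{error feedback}, which carries the unsent part of an update into the next round \cite{seide}. The authors in \cite{stich} analyzed it through a virtual sequence of models, following the perturbed-iterate method of \cite{mania}. The analysis was extended to non-convex losses in \cite{ef} and refined in \cite{framework}. Biased gradient oracles are treated in \cite{biased}, and tight guarantees for distributed error feedback are studied in \cite{tight}. The simplest non-convex proof we know is that of \cite{ef}. It bounds the stored error by Young's inequality and a geometric series. It then applies Young's inequality again and absorbs the resulting multiple of the squared gradient into the descent term.

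Liu \emph{et al.} \cite{liu} combined these lines of work in EFOBDA. Their main result, \cite[Theorem~1]{liu}, carries the method of \cite{ef} over to fading channels. Fading creates further terms to absorb, while the stated bound retains the whole descent term and so leaves no room for them. As a result the proof has a gap, and the statement requires a restriction on its parameters.

This paper shows that nothing needs to be absorbed. Our contributions are the following.

\begin{itemize}
\item {\bf Short proof:} We collect all terms linear in the channel misalignment into one inner product. Every cross term is then bounded by the Cauchy--Schwarz inequality and the assumed second moment of the gradients. The parameter $\rho$ enters only in the last line.
\item {\bf Range of validity:} We obtain the inequality of \cite{liu}, with unchanged constants, for $0<\rho\le\rho_0$. We do not obtain it for all $\rho$, because that statement is false. For small learning rates, our condition on the constants is necessary up to a factor of five.
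\item {\bf Role of the assumptions:} We state the hypothesis on the transmitted symbols that \cite{liu} uses implicitly, and show that the bound fails without it. For bounded gradient entries and i.i.d.\ fading, the same proof needs neither this hypothesis nor contractivity.
\end{itemize}

The individual tools are known. The virtual sequence is that of \cite{stich,ef,liu}. Bounding the stored error by the triangle inequality appears, in pathwise form, in \cite{bystrov,moayedikia}. Estimating its cross term directly follows the treatment of non-smooth convex losses in \cite{ef}. What we add is their use to handle quantization and fading in a single step, together with the corrected statement and the lower bounds.

\emph{Organization}: Section~\ref{sec:model} gives the model and assumptions, and Section~\ref{sec:conv} states the convergence results. Section~\ref{sec:nec} shows why their conditions are needed, and Section~\ref{sec:end} concludes. The whole proof of the main theorem consists of Lemma~\ref{lem} and Appendix~\ref{app:main}.

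\section{System Model}\label{sec:model}

\subsection{Learning Model}

A server and $K$ devices minimize a loss $F:\mathbb R^q\to\mathbb R$, starting from a fixed model $\bw^{(0)}$ with $F_0=F(\bw^{(0)})$. In round $t$, device $k$ computes a stochastic gradient $\bg_k^{(t)}$ at $\bw^{(t)}$. We write
\[
\bg^{(t)}=\nabla F(\bw^{(t)}),\qquad \bar\bg^{(t)}=\frac1K\sum_{k=1}^K\bg_k^{(t)}.
\]
Expectation given the history before round $t$ is denoted by $\E_t$. For a random vector ${\bf X}$, let $\rms{{\bf X}}=(\E\|{\bf X}\|^2)^{1/2}$ be its root-mean-square norm.

\subsection{Communication Model}

Fix a learning rate $\eta>0$ and a feedback strength $\beta>0$. Starting from $\be_k^{(0)}={\bf 0}$, and with ${\sf sign}(0)=1$, the EFOBDA transmitter computes
\begin{equation}\label{eq:tx}
\bu_k^{(t)}=\frac1\beta\bg_k^{(t)}+\be_k^{(t)},\qquad
\bx_k^{(t)}={\sf sign}(\bu_k^{(t)}),\qquad
\be_k^{(t+1)}=\bu_k^{(t)}-\bx_k^{(t)}.
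\end{equation}
The server receives the superposed symbols and updates
\begin{equation}\label{eq:rx}
\bw^{(t+1)}=\bw^{(t)}-\frac\eta K\Big(\sum_{k=1}^K h_k^{(t)}p_k^{(t)}\bx_k^{(t)}+\bz^{(t)}\Big).
\end{equation}
As in the analysis of \cite{liu}, the channel coefficients $h_k^{(t)}$ and power factors $p_k^{(t)}$ are given real numbers. The noise $\bz^{(t)}$ has mean zero and is independent of the history and the current gradients. Its total energy is $\E\|\bz^{(t)}\|^2=\sigma_z^2$, which is how $\sigma_z^2$ is used in \cite[(36)]{liu}. If $\sigma_z^2$ denotes the power per coordinate, it must be multiplied by $q$ throughout. The \emph{misalignment error} is
\[
\beps^{(t)}=\sum_{k=1}^K a_k^{(t)}\bx_k^{(t)},\qquad a_k^{(t)}=h_k^{(t)}p_k^{(t)}-1.
\]

\subsection{Basic Assumptions}

The following conditions are imposed for all devices and all rounds $0\le t\le T$.

{\bf Assumption 1} (\emph{Contraction}) For some $\delta\in(0,1]$, we have $\rms{\be_k^{(t+1)}}\le\sqrt{1-\delta}\,\rms{\bu_k^{(t)}}$.

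In \cite{liu}, contraction is required at every input vector. The unscaled sign violates that requirement near the origin. We therefore keep only the weaker consequence above, which it can satisfy.

{\bf Assumption 2} (\emph{Lower Bound}) $F(\bw)\ge F^*$ for all $\bw$.

{\bf Assumption 3} (\emph{Smoothness}) $\nabla F$ is $L$-Lipschitz with $L>0$. In particular,
\[
F(\bw-{\bf d})\le F(\bw)-\ip{\nabla F(\bw)}{{\bf d}}+\tfrac L2\|{\bf d}\|^2 .
\]

{\bf Assumption 4} (\emph{Gradient Moments}) $\E_t\bg_k^{(t)}=\bg^{(t)}$ and $\rms{\bg_k^{(t)}}\le G$, where $G>0$.

We do not need the independence across devices or the coordinate variance bounds that \cite{liu} also assumes.

{\bf Assumption 5} (\emph{Symbol Moments}) Given the history, the vectors $\bx_k^{(t)}$ have a common mean, are pairwise uncorrelated, and each have total variance at most $\|{\bm\sigma}_1\|^2$. Given the history, $\beps^{(t)}$ is also uncorrelated with $\bar\bg^{(t)}$.

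Assumption~5 is not listed in \cite{liu}, but it is used there. Its first part gives equations (15)--(16) of that paper, and its second part gives the cross term in (36). Proposition~\ref{prop:sym} shows that it cannot simply be dropped, and Corollary~\ref{cor:iid} gives an alternative.

\section{Convergence of One-Bit Aggregation with Error Feedback}\label{sec:conv}

\subsection{Gradient Error Analysis}

Fading enters the bound through the nonnegative numbers $b_t$ and $v_t$ defined by
\begin{equation}\label{eq:bv}
b_t^2=\Big(\sum_{k=1}^K h_k^{(t)}p_k^{(t)}-K\Big)^2q,\qquad
v_t=b_t^2+\sum_{k=1}^K\big(h_k^{(t)}p_k^{(t)}-1\big)^2\|{\bm\sigma}_1\|^2 .
\end{equation}
The next lemma is the bias--variance computation of \cite{liu}, in the form we need.

\begin{lemma}\label{lem}
Let ${\bf V}$ be a square-integrable function of the history plus a constant multiple of $\bar\bg^{(t)}$. Under Assumption~5,
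\begin{equation}\label{eq:mom}
|\E\ip{{\bf V}}{\beps^{(t)}}|\le b_t\,\rms{{\bf V}},\qquad \E\|\beps^{(t)}\|^2\le v_t .
\end{equation}
\end{lemma}

\emph{Proof:} The common mean of the symbols lies in $[-1,1]^q$, so $\|\E_t\beps^{(t)}\|\le b_t$. The first bound follows from $\E_t\ip{{\bf V}}{\beps^{(t)}}=\ip{\E_t{\bf V}}{\E_t\beps^{(t)}}$. The second follows because the variances of uncorrelated vectors add.\hfill$\square$

\subsection{Convergence Analysis}

The constants of \cite[Theorem~1]{liu}, where $B_\rho$ is called $B$, are
\begin{equation}\label{eq:BC}
B_\rho=\frac{L(1+\eta)(1-\delta)+\delta/2}{\rho\delta},\qquad
C=\frac{\eta^2+\rho^2\eta+\rho^2}{2\rho}.
\end{equation}
We also set
\begin{equation}\label{eq:Bstar}
\kappa=\frac{\sqrt{1-\delta}}{1-\sqrt{1-\delta}},\qquad
M=\beta+L\eta(1+\kappa),\qquad
B_*=\kappa+\frac12+\frac{M^2}{4LC}.
\end{equation}

\begin{theorem}\label{thm}
Under Assumptions 1--5, for all $\eta,\beta,\rho>0$, all $T\ge1$ and every $B\ge B_*$,
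\begin{align}\label{eq:main}
\E\Big[\frac1T\sum_{t=0}^{T-1}\|\bg^{(t)}\|^2\Big]\le\frac\beta\eta\Big(
&\frac{F_0-F^*}{T}+\frac{\eta^2LBG^2}{\beta^2}+\frac{\eta^2L}{2K^2}\sigma_z^2\notag\\
&+\frac{C}{K^2T}\sum_{t=0}^{T-1}b_t^2+\frac{\eta^2L}{2K^2T}\sum_{t=0}^{T-1}v_t\Big).
\end{align}
In particular, the inequality of \cite[Theorem~1]{liu}, which is \eqref{eq:main} with $B=B_\rho$, holds whenever $B_\rho\ge B_*$.
\end{theorem}

\seeproof{app:main}

{\bf Remark 1} (\emph{Admissible parameters}) The product $\rho B_\rho$ is positive and independent of $\rho$. Since $\rho/C=2/(1+\eta+\eta^2/\rho^2)$, the product $\rho B_*$ increases continuously from $0$ to $\infty$ with $\rho$. Hence, for every $L,\delta,\eta,\beta$, the condition $B_\rho\ge B_*$ defines a nonempty interval $0<\rho\le\rho_0$, where $\rho_0$ is the unique solution of $B_\rho=B_*$. As $C\ge\rho/2$, it suffices that
\[
\rho\Big(\kappa+\frac12\Big)+\frac{M^2}{2L}\le\frac{L(1+\eta)(1-\delta)}{\delta}+\frac12 .
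\]
For example, this holds for $L=1$, $\delta=1/2$, $\beta=0.8$, $\eta\le0.1$ and $\rho\le1/4$.

The proof in \cite{liu} also restricts the parameters, by requiring in its equation (38) that a coefficient $A$ satisfy $A<-\eta/\beta$. That range is empty, because
\[
A+\frac\eta\beta=\frac{\eta\rho(\eta L^2+\eta+1)}{2\beta^2}+\frac\rho2-\frac{\rho L\eta}{\beta}
=\frac{\rho}{2\beta^2}\big[(\beta-\eta L)^2+\eta^2+\eta\big]>0 .
\]

{\bf Remark 2} (\emph{Indexing}) The sums in \cite[Theorem~1]{liu} are printed from $0$ to $T$ but divided by $T$. We use $T$ terms, as does \cite[(22)]{liu}. The printed version holds for $B\ge(1+1/T)B_*$. To see this, include round $T$ in the final summation of Appendix~\ref{app:main}, with $\bz^{(T)}$ replaced by zero. This replacement changes none of the gradients in the sum.

{\bf Remark 3} (\emph{Comparison with earlier proofs}) The argument of \cite{liu} uses Young's inequality on the stored error, on the gradient mismatch, and on the channel bias. It also sums a geometric series, whose stated bound needs $\eta(1-\delta)\le\delta/2$, and it must control the sign of $A$. Our descent estimate \eqref{eq:step} uses none of these steps, so it also removes steps from the ideal-channel proof of \cite{ef}. One scalar inequality then puts it in the form \eqref{eq:main}.

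As in \cite{liu}, compression contributes a term of order $\eta$ for fixed $\rho$. In \cite{ef} it contributes order $\eta^2$, but the coefficient of $F_0-F^*$ is doubled. Proposition~\ref{prop:low} shows that order $\eta$ is unavoidable with the coefficient in \eqref{eq:main}.

\medskip
Without fading we have $b_t=v_t=0$. Taking $B=B_*$ and letting $\rho\to\infty$ gives the following.

\begin{corollary}\label{cor:awgn}
If $h_k^{(t)}p_k^{(t)}=1$ for all $k,t$, then under Assumptions 1--4,
\[
\E\Big[\frac1T\sum_{t=0}^{T-1}\|\bg^{(t)}\|^2\Big]\le
\frac{\beta(F_0-F^*)}{\eta T}+\frac{\eta LG^2}{\beta}\Big(\kappa+\frac12\Big)+\frac{\eta\beta L\sigma_z^2}{2K^2}.
\]
\end{corollary}

Assumption~5 is unnecessary here because the proof uses it only through \eqref{eq:mom}, and $\beps^{(t)}={\bf 0}$. For the same reason, Theorem~\ref{thm} holds for arbitrary gains under Assumptions 1--4 alone if \eqref{eq:bv} is replaced by $b_t=\sqrt q\sum_k|a_k^{(t)}|$ and $v_t=b_t^2$. For random gains, symmetry of the channel restores the form \eqref{eq:bv}.

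\begin{corollary}\label{cor:iid}
Suppose that Assumptions 2--4 hold and that every entry of every $\bg_k^{(t)}$ lies in $[-\beta,\beta]$. Suppose also that the gain vector $(h_k^{(t)}p_k^{(t)})_{k=1}^K$ is square-integrable, exchangeable, and independent of the history, current gradients and noise taken together. Then Theorem~\ref{thm} holds without Assumptions 1 and 5, with $\kappa=\beta\sqrt q/G$, with $\|{\bm\sigma}_1\|^2=2q$, and with $b_t^2$ and $v_t$ replaced by their expectations.
\end{corollary}

\seeproof{app:iid}

This covers phase-compensated Rayleigh fading that is i.i.d.\ over devices and rounds, under any bounded power policy that depends only on the current channels and treats the devices symmetrically.

\section{Necessity of the Conditions}\label{sec:nec}

We first consider the condition $B_\rho\ge B_*$. A superscript $\circ$ denotes the limit as $\eta\to0$, so that $B_*^\circ=\kappa+\frac12+\frac{\beta^2}{2L\rho}$.

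\begin{proposition}\label{prop:low}
Fix $L,\beta,\rho>0$ and $\delta\in(0,1]$, and let $B=B(\eta)$ have a finite limit $B^\circ$. Suppose that \eqref{eq:main} holds for all small $\eta$, all $T$, and all systems satisfying Assumptions 1--5. Then
\[
B^\circ\ge\max\Big\{\frac12,\ \frac\kappa4+\frac{\beta^2}{2L\rho}\Big\}\ge\frac{B_*^\circ}{5}.
\]
\end{proposition}

\seeproof{app:low}

Consequently, the inequality of \cite{liu} has counterexamples for every $\rho>1+2L(1-\delta)/\delta$. The restriction on $\beta$ in Remark~1 is also real. When $\delta=1$, some fixed $\rho$ works for all small $\eta$ if $\beta^2<L$, and none does if $\beta^2>L$.

We next consider the hypothesis on the symbols.

\begin{proposition}\label{prop:sym}
Fix $\rho>0$ and take $B=B_\rho$ or $B=B_*$. There is a system satisfying Assumptions 1--4 for which \eqref{eq:main} fails for every sufficiently small $\eta$, once $T$ is large enough.
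\end{proposition}

\seeproof{app:sym}

The examples behind both propositions use the sign quantizer and conditionally independent gradients of bounded variance. They let $T\to\infty$, so they apply to either indexing in Remark~2.

\section{Conclusion}\label{sec:end}

We have derived the convergence bound for EFOBDA from one induction and one expansion of the loss. The argument recovers the constants of \cite{liu} on an explicit range of $\rho$ and supplies a valid constant outside that range. The channel-dependent terms are unchanged for every $\rho$, so under the stated assumptions the power control objective of \cite{liu} remains justified. We have not determined the best constant within the factor of five left by Proposition~\ref{prop:low}.

\appendix

\subsection{Proof of Theorem~\ref{thm}}\label{app:main}

Put $\gamma=\eta/\beta$. Assumption~4 and Jensen's inequality give $\rms{\bg^{(t)}}\le\rms{\bar\bg^{(t)}}\le G$. Moreover, $\rms{\be_k^{(t)}}\le\kappa G/\beta$. This is clear for $t=0$, and inductively
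\begin{equation}\label{eq:res}
\rms{\be_k^{(t+1)}}\le\sqrt{1-\delta}\,\rms{\bg_k^{(t)}/\beta+\be_k^{(t)}}\le\sqrt{1-\delta}\,(1+\kappa)G/\beta=\kappa G/\beta .
\end{equation}
Let $\hat\bw^{(t)}=\bw^{(t)}-\frac\eta K\sum_k\be_k^{(t)}$. By smoothness, $\nabla F(\hat\bw^{(t)})=\bg^{(t)}+{\bm\Delta}^{(t)}$ with $\rms{{\bm\Delta}^{(t)}}\le L\gamma\kappa G$. Since $\bx_k^{(t)}+\be_k^{(t+1)}=\bg_k^{(t)}/\beta+\be_k^{(t)}$, the update \eqref{eq:rx} becomes
\[
\hat\bw^{(t+1)}=\hat\bw^{(t)}-\gamma\bar\bg^{(t)}-\frac\eta K\big(\beps^{(t)}+\bz^{(t)}\big).
\]
Apply Assumption~3 to this step and take expectations, dropping the superscript $(t)$ on the right. The terms linear in $\bz$ vanish and $\E_t\bar\bg=\bg$, so
\begin{align}
\E\big[F(\hat\bw^{(t+1)})-F(\hat\bw^{(t)})\big]
&\le-\gamma\,\E\ip{\bg+{\bm\Delta}}{\bg}+\frac{L\gamma^2}{2}\E\|\bar\bg\|^2\notag\\
&\qquad-\frac\eta K\,\E\ip{\bg+{\bm\Delta}-L\gamma\bar\bg}{\beps}+\frac{L\eta^2}{2K^2}\big(\E\|\beps\|^2+\sigma_z^2\big)\notag\\
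&\le-\gamma\,\E\|\bg\|^2+L\gamma^2G^2\Big(\kappa+\frac12\Big)\notag\\
&\qquad+\frac{\gamma GMb_t}{K}+\frac{L\eta^2}{2K^2}\big(v_t+\sigma_z^2\big).\label{eq:step}
\end{align}
The second inequality uses Cauchy--Schwarz on $\E\ip{{\bm\Delta}}{\bg}$, and \eqref{eq:mom} with
\[
\eta\,\rms{\bg+{\bm\Delta}-L\gamma\bar\bg}\le\eta G(1+L\gamma\kappa+L\gamma)=\gamma GM .
\]
Sum \eqref{eq:step} over $0\le t<T$, use $\hat\bw^{(0)}=\bw^{(0)}$ and $F\ge F^*$, and divide by $\gamma T$. The result implies \eqref{eq:main}, because
\[
\frac{\gamma GMb_t}{K}\le L\gamma^2G^2\,\frac{M^2}{4LC}+\frac{Cb_t^2}{K^2}.\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:iid}}\label{app:iid}

Appendix~\ref{app:main} uses Assumptions 1 and 5 only through the bound $\rms{\be_k^{(t)}}\le\kappa G/\beta$ and \eqref{eq:mom}. We verify both.

If $|u|\le2$, then $|u-{\sf sign}(u)|\le1$. By induction, all entries of $\be_k^{(t)}$ lie in $[-1,1]$, so $\|\be_k^{(t)}\|\le\sqrt q=\kappa G/\beta$. This is the classical stability argument for first-order sigma-delta modulation; see \cite{dd}.

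Drop the superscript $(t)$ and put $S=\sum_ka_k$. Independence and $\E a_k=\E S/K$ give
\[
|\E\ip{{\bf V}}{\beps}|=\frac{|\E S|}{K}\Big|\sum_k\E\ip{{\bf V}}{\bx_k}\Big|\le\big(q\,\E S^2\big)^{1/2}\rms{{\bf V}}.
\]
For the second moment, write
\[
\|\beps\|^2=qS^2-\sum_{j\ne k}a_ja_k\big(q-\ip{\bx_j}{\bx_k}\big).
\]
Each factor $q-\ip{\bx_j}{\bx_k}$ lies in $[0,2q]$ and is independent of the gains. For $j\ne k$, exchangeability gives $-K(K-1)\E[a_ja_k]=\E\sum_ia_i^2-\E S^2\le\E\sum_ia_i^2$. Hence $\E\|\beps\|^2\le q\,\E S^2+2q\,\E\sum_ia_i^2$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

Both examples have $K=q=1$ and $\sigma_z=0$.

\emph{1) The bound $B^\circ\ge1/2$.} Take $F(w)=Lw^2/2$, $w^{(0)}=0$, unit gain, and $\eta=\beta/(LN)$ for an integer $N\ge2$. Let the stochastic gradient take the values $\pm\beta$ with conditional mean $Lw^{(t)}$. The stored error is then always zero. The model moves on $\{-N\eta,\dots,N\eta\}$ in steps of size $\eta$ and is forced inward at the endpoints, so the gradient law is well defined. Assumptions 1--5 hold with $G=\beta$ and $F^*=F_0$. We have
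\[
\E(w^{(t+1)})^2=(1-2/N)\,\E(w^{(t)})^2+\eta^2 ,
\]
so $\E(g^{(t)})^2\to L^2N\eta^2/2=L\eta\beta/2$. The right side of \eqref{eq:main} equals $L\eta\beta B$. Thus $B\ge1/2$, and we let $N\to\infty$.

\emph{2) The bound $B^\circ\ge\kappa/4+\beta^2/(2L\rho)$.} Take $\eta$ small, $w^{(0)}=0$, exact gradients, and the constant gain $c=1-\eta\beta/\rho$. If $\kappa=0$, put $r_t=d_t=0$. Otherwise choose $\omega\in(0,\pi)$ with $2\kappa\beta\sin^2(\omega/2)=Lc\eta$, and put
\[
r_t=\frac\kappa2(1-\cos\omega t),\qquad
d_t=r_{t+1}-r_t=\kappa\sin\frac\omega2\,\sin\Big(\omega t+\frac\omega2\Big).
\]
Then $0\le r_t\le\kappa$, $\sup_t|d_t|=O(\sqrt\eta)$ and $\beta|d_{t+1}-d_t|\le Lc\eta$. The partial sums of $d_t$ are bounded, and the time average of $d_t^2$ tends to $\kappa Lc\eta/(4\beta)$.

Define $F'(-tc\eta)=\beta(1+d_t)$ for $0\le t\le T$ and interpolate linearly. To the right of $0$, keep $F'$ constant. To the left of $-Tc\eta$, let it fall to zero at rate $L$ and then remain zero. Thus $F'$ is nonnegative and $L$-Lipschitz. With $F^*=\min F$, we have $F_0-F^*=c\eta\beta T+O(1)$ as $T\to\infty$.

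By induction,
\[
w^{(t)}=-tc\eta,\qquad e^{(t)}=r_t,\qquad u^{(t)}=1+r_{t+1},\qquad x^{(t)}=1 .
\]
Assumption~1 holds because $r_{t+1}/(1+r_{t+1})\le\kappa/(1+\kappa)=\sqrt{1-\delta}$. The other assumptions hold with $G=\beta(1+\sup_t|d_t|)$ and ${\bm\sigma}_1=0$. Multiplying \eqref{eq:main} by $\eta/\beta$ and letting $T\to\infty$ gives
\[
\eta\beta+\frac{\kappa Lc\eta^2}{4}\le c\eta\beta+\frac{\eta^2LBG^2}{\beta^2}+\Big(C+\frac{\eta^2L}{2}\Big)\frac{\eta^2\beta^2}{\rho^2}.
\]
Subtract $c\eta\beta$, divide by $L\eta^2$, and let $\eta\to0$. Since $c\to1$, $G\to\beta$ and $C\to\rho/2$,
\[
\frac{\beta^2}{L\rho}+\frac\kappa4\le B^\circ+\frac{\beta^2}{2L\rho},
\]
which is the second bound.

Finally, $B_*^\circ\le\frac12+4\big(\frac\kappa4+\frac{\beta^2}{2L\rho}\big)$, which is at most five times the larger of the two bounds.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

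We use a Huber loss, as does the divergence example for biased gradients in \cite{biased}. Take $K=2$, $q=\beta=L=1$, $\sigma_z=0$, and
\[
F'(w)=\max\{-1/8,\min\{w,1/8\}\}.
\]
Given the history, let $\xi_1^{(t)},\xi_2^{(t)}\in\{-1,1\}$ be independent, with $\xi_k^{(t)}$ having mean $g^{(t)}-(-1)^{t+k}/4$. Use the unbiased gradients $g_k^{(t)}=\xi_k^{(t)}+(-1)^{t+k}/4$.

By induction, $x_k^{(t)}=\xi_k^{(t)}$, while $e_k^{(t)}$ equals $0$ for even $t$ and $(-1)^k/4$ for odd $t$. In particular, $|u_k^{(t)}|\ge3/4$ and $|e_k^{(t+1)}|\le1/4$. Assumptions 1--4 therefore hold with $\delta=8/9$ and $G=5/4$, and the symbol variances are at most $\|{\bm\sigma}_1\|^2=1$.

In round $t$, give gain $2$ to the device with $k\equiv t\pmod 2$ and gain $0$ to the other. Then $b_t=0$ and $v_t=2$, so the limit of the right side of \eqref{eq:main} as $T\to\infty$ is $O(\eta)$. On the other hand,
\[
\E_t\big[w^{(t+1)}-w^{(t)}\big]=\eta\big(1/4-g^{(t)}\big)\ge\eta/8 .
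\]
The increments are bounded, so the strong law for bounded martingale differences gives $w^{(t)}\to+\infty$ almost surely. Hence $g^{(t)}\to1/8$, and by bounded convergence the left side of \eqref{eq:main} tends to $1/64$. This exceeds the limit of the right side for small $\eta$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{baa}
G.~Zhu, Y.~Wang, and K.~Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~1, pp.~491--506, 2020.

\bibitem{obda}
G.~Zhu, Y.~Du, D.~G\"und\"uz, and K.~Huang, ``One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~3, pp.~2120--2135, 2021.

\bibitem{cao}
X.~Cao, G.~Zhu, J.~Xu, Z.~Wang, and S.~Cui, ``Optimized power control design for over-the-air federated edge learning,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~1, pp.~342--358, 2022.

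\bibitem{seide}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.

\bibitem{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2202--2229, 2017.

\bibitem{ef}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, pp.~3252--3261, 2019.

\bibitem{framework}
S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.

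\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{tight}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.

\bibitem{liu}
Y.~Liu, D.~Liu, G.~Zhu, Q.~Shi, and C.~Zhong, ``Over-the-air federated edge learning with error-feedback one-bit quantization and power control,'' arXiv:2303.11319, 2023.

\bibitem{bystrov}
D.~Bystrov, G.~Chirkov, D.~Medyakov, D.~Bylinkin, and A.~Beznosikov, ``Bridging compressed communication and local steps via spectral method in federated learning,'' arXiv:2610.23434, 2026.

\bibitem{moayedikia}
A.~Moayedikia, ``Dimension-free buffer bounds for compressed-momentum error feedback,'' arXiv:2611.25463, 2026.

\bibitem{dd}
I.~Daubechies and R.~DeVore, ``Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order,'' \emph{Ann. of Math.}, vol.~158, no.~2, pp.~679--710, 2003.

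\end{thebibliography}
\end{document}
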